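\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noadjust]{cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\Na}{{N_{\rm a}}}
\newcommand{\No}{{N_{\rm o}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\range}{range}

\begin{document}

\title{Constraint-Dependent Onset of Collective Decisions in Nonlinear Opinion Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how hard constraints on individual opinions determine the way a group leaves indecision. In projection-constrained nonlinear opinion dynamics on an undirected graph, a pitchfork bifurcation was known to occur when the constraints have rank one, the critical eigenvalue is simple, and a cubic coefficient is nonzero. We treat every rank and multiplicity, for a smooth odd saturation. If each agent's constraints are signed zero-sum conditions on disjoint sets of options, then, without inputs, neutrality is globally asymptotically stable up to and including the first bifurcation, and that bifurcation is supercritical on every graph. This class is maximal: one agent with any other constraint makes the first bifurcation subcritical on a suitable graph. For positively aligned rank-one constraints, we find the sharp alignment between neighbors that guarantees a supercritical pitchfork. It equals $1/3$ for two options. Finally, with the saturation $\tanh$, every finite odd jet without linear part, in any dimension, occurs at the first bifurcation of an unweighted network with two options and rank-one constraints, up to a constant rescaling of time. Decisions can therefore emerge through arbitrarily degenerate pitchforks, or be replaced from the outset by oscillation or chaos.
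\end{abstract}

\section{Introduction}

A group that must choose among alternatives can abandon indecision in different ways. Its commitment may grow gradually with the attention its members pay to one another, it may appear in a jump, or the members may start to move without ever settling. The distinction matters in a robot team that allocates tasks, where a jump or an oscillation can be a design failure, and in social groups, where it affects whether a decision can be reversed. In this paper, we ask which of these behaviors are permitted by the constraints of the individual members.

The Nonlinear Opinion Dynamics (NOD) framework \cite{bfl23,bfl25,lbf24} describes a collective decision as a bifurcation of the neutral state. For scalar opinions and cooperative interactions, this bifurcation is a supercritical pitchfork along the Perron eigenvector of the network \cite{gray18,fontan18,xing26}. Agent-specific restrictions on opinions have been studied in projected consensus \cite{nedic10} and on discourse sheaves \cite{hansen21}.

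Thota and Bizyaeva \cite{tb26} brought such restrictions into NOD by giving each agent its own orthogonal projection. Their bifurcation theorem \cite[Thm.~III.3]{tb26}, the closest earlier result, gives a pitchfork under three hypotheses: all projections have rank one, the critical eigenvalue of an effective adjacency matrix is simple, and a coefficient $c$ computed from its eigenvector is nonzero. The sign of $c$ decides the criticality, but the theorem does not say which constraints produce which sign. They leave open higher ranks, higher-dimensional critical eigenspaces, higher codimension, and the problem of separating classes of constraints by their bifurcations and their sensitivity to inputs.

We make three contributions to these questions. First, we identify a class of constraints of arbitrary rank, the zero-sum constraints, for which the first bifurcation is supercritical on every graph and at every multiplicity. For this class we prove global stability of the unforced neutral state up to the threshold, and a global cube-root bound on the response to inputs near it (Theorem~\ref{thm:zerosum}). No further constraint can be added to the class (Theorem~\ref{thm:maximal}). Second, for positively aligned rank-one constraints, we compute the exact alignment that guarantees supercriticality on all graphs (Theorem~\ref{thm:align}). Third, for a saturation whose odd derivatives at zero do not vanish, we prove that oddness is the only restriction on the nonlinear Taylor terms at the first bifurcation, up to time scale (Theorem~\ref{thm:jets}). This already holds for two options and rank-one constraints.

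The third result belongs to a line of realization theorems. Pol\'a\v{c}ik \cite{polacik91} realized arbitrary jets on center manifolds of parabolic equations, and Nijholt, Pereira, Queiroz and Turaev \cite{nijholt23} did so for diffusively coupled networks. Both works vary the nonlinearity. Vakulenko and Radulescu \cite{vakulenko11} approximate prescribed dynamics in sigmoidal networks by tuning directed weights. Here the nonlinearity and the gains are fixed, and the graph is undirected and unweighted.

Section~\ref{sec:prelim} fixes notation and recalls the center manifold theorem. Section~\ref{sec:main} presents the model and proves the results. Section~\ref{sec:examples} works out two explicit networks, and Section~\ref{sec:conclusion} lists remaining questions.

\section{Notation and Preliminaries}
\label{sec:prelim}

We write $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ for the Euclidean inner product and norm, $\|\cdot\|_4$ for the $\ell^4$ norm, $e_j$ for the standard basis vectors, and $\one$ for the vector of ones. Products, powers and scalar functions of vectors are taken entrywise, so that $w^3=(w_1^3,\dots,w_n^3)^T$. The angle between two nonzero vectors is $\angle(v,w)\in[0,\pi]$, and $\nu_+=\max\{\nu,0\}$. The $r$-jet $j^rF$ of a map $F$ is its Taylor polynomial of degree $r$ at the origin.

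Graphs are finite, simple, undirected and connected. They are unweighted except in an intermediate step of the proof of Theorem~\ref{thm:jets}. By the Perron--Frobenius theorem, the largest eigenvalue of a symmetric, nonnegative, irreducible matrix is simple, and it is the only eigenvalue with a positive eigenvector.

\begin{lemma}[Center Manifold \cite{vdb89}]
\label{lem:cm}
Consider a smooth family of vector fields on $\R^n$. Suppose that at parameter zero the origin is an equilibrium with symmetric Jacobian, whose kernel is $E$. For every finite $k$ there are a neighborhood $\mathcal N$ of the origin and, for small parameters, a locally invariant graph over $E$, jointly $C^k$ in the point and the parameters. It is tangent to $E$ at parameter zero and contains every solution that stays in $\mathcal N$ for all time. It can be chosen to respect orthogonal symmetries of the family, and its Taylor coefficients are uniquely determined by invariance. If the nonzero eigenvalues are negative, it is locally attracting, and every solution that stays in $\mathcal N$ for $t\ge0$ is asymptotic to a solution on it.
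\end{lemma}

\section{Projection-Constrained NOD}
\label{sec:main}

Let $\Na$ agents hold opinions on $\No$ options and communicate over a graph with adjacency matrix $A=(a_{ik})$. Agent $i$ has a nonzero orthogonal projection $P_i$ on $\R^{\No}$, an opinion $Z_i\in\range P_i$, and a constant input $b_i\in\R^{\No}$. The model of \cite{tb26} is
\[
\dot Z_i=P_i\Big[-dZ_i+S\Big(u\Big(\alpha Z_i+\gamma\sum_k a_{ik}Z_k\Big)\Big)+b_i\Big].
\]
The gains $\alpha,\gamma,d>0$ are arbitrary and fixed, and the attention $u>0$ is the bifurcation parameter. Throughout, $S$ is smooth, odd and bounded, with $S'(0)=1$, $\sign S''(z)=-\sign z$ and $S'''(0)<0$. These are the hypotheses of \cite[Thm.~III.3]{tb26}, except that we take $S\in C^\infty$ instead of $C^3$. They imply that $S'$ is positive and strictly decreasing in $|z|$. We put $g(z)=S(z)-z=O(z^3)$.

Let $P=\operatorname{diag}(P_1,\dots,P_{\Na})$, $V=\range P$ and $W=(\alpha I+\gamma A)\otimes I$. The model becomes
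\begin{equation}
\dot Z=-dZ+PS(uWZ)+Pb,\qquad Z\in V. \label{eq:model}
\end{equation}
Its Jacobian at the origin is $uL-dI$, where
\[
L=PW|_V=\alpha I+\gamma A',\qquad [A']_{ik}=a_{ik}P_iP_k .
\]
The effective adjacency operator $A'$ on $V$ is symmetric and has zero trace. If $P_i=p_ip_i^T$ for unit \emph{constraint vectors} $p_i$, we write $Z_i=y_ip_i$. In the coordinates $y_i$, the operator $A'$ is the matrix $(a_{ik}\,p_i^Tp_k)$ of \cite{tb26}.

For an eigenvalue $\lambda$ of $A'$ with $\mu:=\alpha+\gamma\lambda>0$, let $E$ be its eigenspace, $m=\dim E$, and $\Pi$ the orthogonal projection onto $E$. Set
\[
u^*=d/\mu,\qquad \nu=u-u^*,\qquad \chi=-S'''(0)(u^*)^3/6>0 .
\]
The largest eigenvalue is nonnegative and gives the \emph{first bifurcation}, at which neutrality loses linear stability.

\begin{proposition}[Reduced Dynamics]
\label{prop:red}
For any ranks and any $m$, the dynamics of \eqref{eq:model} on a center manifold at $(Z,u,b)=(0,u^*,0)$ are, with $x=\Pi Z$,
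\begin{equation}
\dot x=\mu\nu x+R(x)+\Pi b+O\big(|\nu|\|x\|^3+\|b\|(\|x\|+\|b\|)^2\big), \label{eq:red}
\end{equation}
where $R$ is odd and $R(x)=-\chi\,\Pi(Wx)^3+O(\|x\|^5)$.
\end{proposition}

\begin{proof}
Write the manifold as $Z=x+\psi(x,\nu,b)$, with $\psi\perp E$ odd in $(x,b)$. Differentiating the invariance equation in $x$ at $x=0$, $b=0$ gives $(L-\mu I)D_x\psi(0,\nu,0)=0$, so this derivative vanishes. Hence $\psi(x,\nu,0)=O(\|x\|^3)$, while $\psi(x,\nu,b)-\psi(x,\nu,0)=O(\|b\|)$. Applying $\Pi$ to \eqref{eq:model} gives exactly
\[
\dot x=\mu\nu x+\Pi g\big(uW(x+\psi)\big)+\Pi b .
\]
Define $R(x)=\Pi g(u^*W(x+\psi(x,0,0)))$ and expand $g$.
\end{proof}

We call $R$ the \emph{critical vector field}. Its radial part is $\ip{x}{R(x)}=-\chi Q(x)+O(\|x\|^6)$, where
\begin{equation}
Q(X)=\ip{X}{(WX)^3}=\sum_i\ip{X_i}{(WX)_i^3},\qquad X\in E. \label{eq:Q}
\end{equation}
We call the bifurcation \emph{supercritical} if $Q>0$ on $E\setminus\{0\}$. In that case, for $b=0$ and small $\nu>0$, \eqref{eq:red} shows that every small nonzero solution on the center manifold eventually has norm between two constant multiples of $\sqrt\nu$. For $m=1$, \eqref{eq:red} is a supercritical pitchfork if $Q>0$ and a subcritical one if $Q<0$. For rank-one constraints and a unit eigenvector $X$, the coefficient of \cite[Thm.~III.3]{tb26} is $c=Q(X)/\mu$.

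For $X\in E$ we have $WX=\mu X+(I-P)WX$. The second term is the part of the social signal that the agents' constraints exclude. It does not appear in the Jacobian, but it passes through $S$ before it is projected away. It vanishes when all $P_i$ are equal, and then $Q(X)=\mu^3\|X\|_4^4$. Any failure of supercriticality is therefore caused by heterogeneity.

\subsection{Bifurcation analysis under zero-sum constraints}

We call an orthogonal projection \emph{zero-sum} if its kernel is spanned by vectors with entries in $\{0,1,-1\}$ and pairwise disjoint supports. Such a projection imposes conditions $\sum_{j\in B}\pm z_{ij}=0$ on disjoint sets $B$ of options. Examples are the identity, the exclusion of some options, the tie $z_{ij}=z_{il}$, and the projection $I-\one\one^T/\No$ of \cite{bfl23}. Different agents may use different sets and signs.

Condition (iv) below says that $I-P_0$ is a contraction of $\ell^4$, so the next lemma is a finite-dimensional relative of Ando's theorem on contractive projections \cite{ando66}. We give a direct proof.

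\begin{lemma}[Zero-Sum Projections]
\label{lem:zs}
For an orthogonal projection $P_0$ on $\R^n$, the following are equivalent:
\begin{enumerate}
\item[(i)] $P_0$ is zero-sum;
\item[(ii)] every odd function, applied entrywise, maps $\ker P_0$ into itself;
\item[(iii)] $\ip{P_0w}{w^3}\ge\frac14\|P_0w\|_4^4$ for all $w$;
\item[(iv)] $\ip{P_0w}{w^3}\ge0$ for all $w$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $K=\ker P_0$. Clearly (i) implies (ii), and (iii) implies (iv). Assume (ii) and let $k=w-P_0w$. Then $k^3\in K$, so $\ip{P_0w}{w^3}=\ip{w-k}{w^3-k^3}$. The inequality $(s-t)(s^3-t^3)\ge(s-t)^4/4$ gives (iii).

Assume (iv). For $k\in K$ and $x\in\range P_0$ we have $t\ip{x}{(k+tx)^3}\ge0$ for all real $t$, so $\ip{x}{k^3}=0$. Thus $K$ is closed under cubes and, by polarization, under products of three vectors.

Call a nonzero $k\in K$ minimal if its support is minimal under inclusion. Any vector of $K$ supported in the support of a minimal $k$ is a multiple of $k$, since otherwise a combination of the two would have smaller nonempty support. Applied to $k^3$, this shows that the nonzero entries of $k$ have equal modulus. If two minimal vectors $k,k'$ have overlapping supports, then $k^2k'$ is a nonzero multiple of both, so they are proportional. Finally, the minimal vectors span $K$, because the support of any nonzero vector of $K$ can be reduced by subtracting a minimal one. This proves (i).
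\end{proof}

\begin{theorem}[Global Supercriticality]
\label{thm:zerosum}
Let every $P_i$ be zero-sum, of any rank, and consider the first bifurcation of \eqref{eq:model} on any graph. There are $C,\nu_0>0$, depending on the network, such that the following hold.
\begin{enumerate}
\item[(a)] $Q(X)\ge\frac14\mu^3\|X\|_4^4$ on $E$, so the bifurcation is supercritical.
\item[(b)] If $b=0$ and $0<u\le u^*$, the origin is globally asymptotically stable in $V$.
\item[(c)] If $|\nu|\le\nu_0$ and $\|b\|\le1$, every solution satisfies
\[
\limsup_{t\to\infty}\|Z(t)\|\le C\big(\nu_+^{1/2}+\|Pb\|^{1/3}\big).
\]
\item[(d)] If $m=1$, $b=0$ and $0<\nu\le\nu_0$, there are exactly three equilibria in $V$. The two nonzero ones are asymptotically stable, and every solution converges to an equilibrium.
\end{enumerate}
\end{theorem}

\begin{proof}
The block diagonal projection $P$ is zero-sum. For $X\in E$ we have $PWX=\mu X$, so Lemma~\ref{lem:zs}(iii) with $w=WX$ gives (a).

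For $Z\in V$, write $uWZ=\xi+k$ with $\xi=uLZ\in V$ and $k\in\ker P$. By Lemma~\ref{lem:zs}(ii), $PS(k)=0$. Therefore
\[
\eta:=PS(uWZ)=PD\xi,
\]
where $D$ is diagonal with entries $D_j=\int_0^1S'(k_j+t\xi_j)\,dt\in(0,1]$ and $j$ runs over all $\Na\No$ coordinates. The inequality $|k_j+t\xi_j|\ge|\xi_j|/4$ holds on at least half of $[0,1]$, so
\begin{equation}
1-D_j\ge\tfrac12\big(1-S'(\xi_j/4)\big). \label{eq:D}
\end{equation}
Moreover $\ip{\xi}{\eta}-\|\eta\|^2\ge\ip{\xi}{D\xi}-\|D\xi\|^2=\sum_jD_j(1-D_j)\xi_j^2$.

This is a sector condition, and the loop transformation behind the circle criterion \cite{khalil02} suggests the function
\[
H(Z)=\tfrac12\ip{Z}{(2dI-uL)Z},
\]
which is positive definite for $u<2u^*$. Its gradient is $2dZ-\xi$. Expanding both sides verifies the identity
\[
\ip{2dZ-\xi}{-dZ+\eta}=-\|dZ-\eta\|^2-\big(\ip{\xi}{\eta}-\|\eta\|^2\big)-d\ip{Z}{dZ-\xi}.
\]
Consequently
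\begin{equation}
\dot H\le-\sum_jD_j(1-D_j)\xi_j^2-d\ip{Z}{(dI-uL)Z}+\ip{2dZ-\xi}{Pb}. \label{eq:Hdot}
\end{equation}
Let $b=0$ and $u\le u^*$. The first two terms on the right are nonpositive. By \eqref{eq:D}, the first vanishes only if $\xi=0$, and then the second equals $-d^2\|Z\|^2$. Thus $\dot H<0$ for $Z\ne0$, which proves (b).

For (c), take $\nu_0\le u^*/2$ so small that $dI-uL$ is uniformly positive definite on $V\cap E^\perp$ for $|\nu|\le\nu_0$. Since $S$ is bounded, all solutions eventually stay in a ball that does not depend on $\nu$ or $b$. The positive constants $c_i$ below are uniform on this ball. There $D_j\ge c_1$, and $1-D_j\ge c_1\xi_j^2$ by \eqref{eq:D} and $S'''(0)<0$. Since $\|\xi\|\ge u\mu\|\Pi Z\|$, the sum in \eqref{eq:Hdot} is at least $c_2\|\Pi Z\|^4$. Also, on the ball,
\[
\ip{Z}{(dI-uL)Z}\ge-\mu\nu_+\|Z\|^2+c_3\|Z-\Pi Z\|^4 .
\]
Hence
\[
\dot H\le-c_4\|Z\|^4+c_5\nu_+\|Z\|^2+c_5\|Pb\|\,\|Z\|.
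\]
Thus $\dot H\le-\frac12c_4\|Z\|^4$ whenever $\|Z\|\ge c_6(\nu_+^{1/2}+\|Pb\|^{1/3})$. As $H$ is uniformly comparable to $\|Z\|^2$, (c) follows.

For (d), decrease $\nu_0$ so that, by (c), every solution eventually stays in the neighborhood $\mathcal N$ of Lemma~\ref{lem:cm}. Every equilibrium then lies on the center manifold, and every solution is asymptotic to one on it. By (a) and \eqref{eq:red}, the flow there is that of a scalar supercritical pitchfork.
\end{proof}

The next theorem shows that a single agent outside the zero-sum class can destroy supercriticality.

\begin{theorem}[Maximality of the Zero-Sum Class]
\label{thm:maximal}
Let $P_0$ be an orthogonal projection on $\R^{\No}$, of any rank, that is not zero-sum. There is a network in which one agent has constraint $P_0$, all other agents have rank-one zero-sum constraints, and the first bifurcation is a subcritical pitchfork at a simple eigenvalue. In particular, for $b=0$ there are nonzero equilibria for all $u<u^*$ close to $u^*$.
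\end{theorem}

\begin{proof}
By Lemma~\ref{lem:zs}, the open cone $\{w:\ip{P_0w}{w^3}<0\}$ is nonempty, so it contains an integer vector $w$ without zero entries. Reversing the sign of an option for all agents preserves the form of \eqref{eq:model} and the zero-sum class. We may therefore assume that all $w_j>0$.

Let $h=1+\max_jw_j$. We define types $t$ of agents, with constraint vectors $q_t$ and multiplicities $n_t$:
\begin{itemize}
\item for each $j$, a \emph{linked} type with vector $e_j$ and multiplicity $w_j$;
\item for each $j$, an unlinked type with vector $e_j$ and multiplicity $h-w_j$;
\item for each $j<l$, an unlinked type with vector $(e_j+e_l)/\sqrt2$ and multiplicity $1$.
\end{itemize}
All these constraints are zero-sum. The matrix
\[
M=\sum_tn_tq_tq_t^T=hI+\tfrac12\big((\No-2)I+\one\one^T\big)
\]
has the simple largest eigenvalue $\rho=h+\No-1$, with eigenvector $\one$.

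Take $k$ disjoint cliques, each with $k^2n_t$ agents of type $t$. Join one further agent, numbered $0$ and with constraint $P_0$, to all agents of linked type. The effective matrix of a clique is the Gram matrix of its constraint vectors minus $I$. This Gram matrix has the same nonzero eigenvalues as $k^2M$. So the largest effective eigenvalue of a clique is $\lambda_0=k^2\rho-1$, with eigenvector $y_t=q_t^T\one$.

Let $U\subset V$ consist of the states in which $Z_0$ is arbitrary and all agents of type $t$ share a value $y_t$. Both $U$ and its orthogonal complement in $V$ are invariant under $A'$. On the complement $Z_0=0$, so the eigenvalues there are at most $\lambda_0$. On $U$, whose dimension is independent of $k$, use the orthonormal coordinates $\sqrt{k^3n_t}\,y_t$ and $Z_0$. The blocks that couple the types to agent $0$ are $O(k^{3/2})$, so
\[
k^{-2}A'|_U=\Gamma\oplus0+O(k^{-1/2}),\qquad \Gamma_{ts}=\sqrt{n_tn_s}\,q_t^Tq_s .
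\]
The matrix $\Gamma$ has the simple largest eigenvalue $\rho$, with eigenvector $(\sqrt{n_t}\,q_t^T\one)_t$. Hence, for large $k$, the largest eigenvalue $\lambda$ of $A'|_U$ is simple, $\lambda/k^2\to\rho$, and its eigenvector $X$ can be scaled so that $y_t\to q_t^T\one$.

The state with $y_t=q_t^T\one$ and $Z_0=0$ has Rayleigh quotient $\lambda_0$. It is not an eigenvector, because its image has component $k^3P_0w\neq0$ at agent $0$. Thus $\lambda>\lambda_0$, and $\lambda$ is the simple largest eigenvalue on all of $V$.

The entries of $X$ at the neighbors of agent $0$ sum to $k^3(w+o(1))$. The eigenvalue equation then gives
\[
X_0=k\big(\rho^{-1}P_0w+o(1)\big),\qquad (WX)_0=\gamma k^3\big(w+o(1)\big).
\]
Each of the other $O(k^3)$ agents has $X_i=O(1)$ and $(WX)_i=O(k^2)$. By \eqref{eq:Q},
\[
Q(X)=k^{10}\big(\gamma^3\rho^{-1}\ip{P_0w}{w^3}+o(1)\big)+O(k^9),
\]
which is negative for large $k$.
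\end{proof}

\subsection{Alignment threshold under one-dimensional constraints}

General rank-one constraints still give a supercritical pitchfork if neighbors are well aligned. For $n\ge2$, define
\[
\Theta_n=\max_{w\in\R^n\setminus\{0\}}\angle(w,w^3)\in(0,\pi/2),\qquad \kappa_n=\sin\Theta_n .
\]

\begin{theorem}[Sharp Alignment Threshold]
\label{thm:align}
Consider rank-one constraints on $n=\No\ge2$ options.
\begin{enumerate}
\item[(a)] If the unit constraint vectors can be oriented so that $p_i^Tp_k\ge\kappa_n$ on every edge, the first bifurcation is a supercritical pitchfork at a simple eigenvalue.
\item[(b)] For every $0<\kappa<\kappa_n$, there is a star with $p_i^Tp_k=\kappa$ on every edge whose first bifurcation is a subcritical pitchfork at a simple eigenvalue.
\item[(c)] The threshold is determined by
\[
\tan^2\Theta_n=\max_{0<t<1}\frac{(n-1)\,t(1-t)^2}{(1+(n-1)t^2)^2}.
\]
In particular, $\kappa_2=1/3$, and $1-\kappa_n\sim8/\sqrt{27n}$ as $n\to\infty$.
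\end{enumerate}
\end{theorem}

\begin{proof}
(a) The matrix $A'$ is nonnegative and irreducible, so its largest eigenvalue is simple, with eigenvector $v>0$. Put $X_i=v_ip_i$ and $w_i=(WX)_i$. Since $\alpha v_i>0$ and $\kappa_n<1$,
\[
p_i^Tw_i>\kappa_n\Big(\alpha v_i+\gamma\sum_ka_{ik}v_k\Big)\ge\kappa_n\|w_i\|.
\]
Thus $\angle(p_i,w_i)<\pi/2-\Theta_n$, and the triangle inequality for angles gives $\angle(p_i,w_i^3)<\pi/2$. Every term of \eqref{eq:Q} is positive.

(b) Let $q$ be a unit vector with $\angle(q,q^3)=\Theta_n$. In the plane of $q$ and $q^3$, rotate $q$ away from $q^3$ through the angle $\arccos\kappa$, and call the result $p$. Then $\angle(p,q^3)=\arccos\kappa+\Theta_n\in(\pi/2,\pi)$, so $\ip{p}{q^3}<0$. Give the center of a star the vector $p$ and its $N$ leaves the vector $q$. The Perron eigenvector is $\sqrt N\,p$ at the center and $q$ at each leaf. Hence
\begin{align}
Q&=\sqrt N\,\ip{p}{(\alpha\sqrt N\,p+\gamma Nq)^3}+N\ip{q}{(\alpha q+\gamma\sqrt N\,p)^3} \label{eq:star}\\
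&=\gamma^3N^{7/2}\ip{p}{q^3}+O(N^3), \nonumber
\end{align}
which is negative for large $N$.

(c) Put $z_j=w_j^2$ and $s_i=\sum_jz_j^i$, so that $\cos^2\angle(w,w^3)=s_2^2/(s_1s_3)$. At a minimizer, each positive $z_j$ solves the same quadratic equation $4z/s_2=1/s_1+3z^2/s_3$. If all positive $z_j$ were equal, the angle would be zero. After scaling, they therefore take exactly two values, $1$ and $t\in(0,1)$. Let $\rho\le n-1$ be the number of entries equal to $t$ divided by the number equal to $1$. With $\sigma=\rho t^2$,
\[
\tan^2\angle(w,w^3)=\frac{\rho t(1-t)^2}{(1+\rho t^2)^2}=\frac{\sigma}{(1+\sigma)^2}\cdot\frac{(1-t)^2}{t}.
\]
Increasing $\rho$ at fixed $\sigma$ decreases $t$ and increases this expression. So the maximum has $\rho=n-1$, a value attained by $z=(1,t,\dots,t)$.

For $n=2$ the expression is $(\tau-2)/\tau^2$ with $\tau=t+1/t$. Its maximum is $1/8$, which gives $\kappa_2=1/3$. In general it equals $\sqrt{n-1}\,(1-t)^2\sqrt\sigma/(1+\sigma)^2$. The function $\sqrt\sigma/(1+\sigma)^2$ has its maximum $\sqrt{27}/16$ at $\sigma=1/3$, and there $t\to0$ as $n\to\infty$. Thus $\tan^2\Theta_n\sim\sqrt{27n}/16$, and $1-\kappa_n\sim\frac12\cot^2\Theta_n$ completes the proof.
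\end{proof}

Since $\kappa_n\to1$, no fixed alignment below one guarantees supercriticality for every number of options.

\subsection{Realization of arbitrary odd jets}

We now determine what can happen when the critical eigenvalue is multiple or the cubic coefficient vanishes. For $m\ge1$ and odd $r\ge3$, let $\mathcal J_{m,r}$ be the space of odd polynomial maps $\R^m\to\R^m$ of degree at most $r$ with no linear terms. By Proposition~\ref{prop:red}, $j^rR\in\mathcal J_{m,r}$ in any linear coordinates on $E$. The next theorem is the converse, up to a positive factor.

\begin{theorem}[Jet Realization]
\label{thm:jets}
Suppose that $S^{(j)}(0)\ne0$ for all odd $j$ with $3\le j\le r$. Let $f\in\mathcal J_{m,r}$ and $\delta>0$. There is a connected unweighted network with two options and rank-one constraints such that
\begin{enumerate}
\item[(a)] every constraint vector is within angle $\delta$ of $e_1$ or $e_2$;
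\item[(b)] the largest eigenvalue of $A'$ has multiplicity exactly $m$;
\item[(c)] in suitable linear coordinates on $E$, the critical vector field at the first bifurcation is $R(x)=\eps f(x)+O(\|x\|^{r+2})$ for some $\eps>0$.
\end{enumerate}
\end{theorem}

The hypothesis on $S$ is automatic for $r=3$, and it holds for every $r$ when $S=\tanh$. The construction uses edges between agents with orthogonal constraints. They have zero effective weight, so they change $R$ without changing the Jacobian.

\begin{proof}
\emph{Step 1: a basis of $\mathcal J_{m,r}$.} The jets of the maps $x\mapsto g(n^Tx)e_a$, with $n\in\mathbb Z_{\ge0}^m$ and $1\le a\le m$, span $\mathcal J_{m,r}$. This is a standard argument for ridge functions \cite{pinkus99}. If a linear functional $\mathcal L$ annihilates these jets, then for each $a$ the polynomial
\[
n\mapsto\sum_{|\beta|\in\{3,5,\dots,r\}}\frac{S^{(|\beta|)}(0)}{\beta!}\,\mathcal L(x^\beta e_a)\,n^\beta
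\]
vanishes on $\mathbb Z_{\ge0}^m$. All its coefficients are then zero, so $\mathcal L=0$.

Choose pairs $(a_\ell,n_\ell)$, $1\le\ell\le\Lambda=\dim\mathcal J_{m,r}$, whose jets form a basis, and put
\begin{equation}
f_\ell=j^r\Big[g(n_\ell^Tx)e_{a_\ell}-\cot\phi\sum_{a=1}^m g(n_{\ell a}x_{a_\ell}\tan\phi)\,e_a\Big]. \label{eq:basis}
\end{equation}
The jet of the second term is $O(\phi^2)$. We fix $0<\phi<\min\{\delta,\pi/4\}$ so small that $f_1,\dots,f_\Lambda$ is still a basis.

\emph{Step 2: a weighted network.} Let $\eps>0$ be small, let $\vartheta$ range over a bounded set in $\R^\Lambda$, and put $\theta_\ell=\eps^2\vartheta_\ell$. Take $m$ stars. Star $a$ has a center $\mathsf c_a$, and for each $\ell$ it has two leaves, a receiver $\mathsf r_{\ell a}$ and a transmitter $\mathsf t_{\ell a}$. Their constraint vectors are, respectively,
\[
s=(\sin\phi,\cos\phi)^T,\quad p_\ell=(\cos\theta_\ell,\sin\theta_\ell)^T,\quad q_\ell=(-\sin\theta_\ell,\cos\theta_\ell)^T .
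\]
Each star edge has weight $2$. For all $\ell$ and $a$ with $n_{\ell a}>0$, add a \emph{cross edge} of weight $n_{\ell a}/\eps$ between $\mathsf r_{\ell a_\ell}$ and $\mathsf t_{\ell a}$. Until Step 5 we study \eqref{eq:model} with this weighted adjacency matrix.

Since $p_\ell\perp q_\ell$, the effective graph consists of $m$ identical disjoint stars, with positive weights $2\sin(\phi+\theta_\ell)$ and $2\cos(\phi+\theta_\ell)$. Its eigenvalues are $0$ and $\pm\lambda$, where $\lambda=2\sqrt\Lambda$. The eigenspace $E$ of $\lambda$ has an orthogonal basis $v^1,\dots,v^m$. The vector $v^a$ is supported on star $a$, with entries
\[
\sqrt\Lambda\ \text{ at }\mathsf c_a,\qquad \sin(\phi+\theta_\ell)\ \text{ at }\mathsf r_{\ell a},\qquad \cos(\phi+\theta_\ell)\ \text{ at }\mathsf t_{\ell a},
\]
and $\|v^a\|^2=2\Lambda$. In particular, $u^*$ does not depend on $(\vartheta,\eps)$.

\emph{Step 3: rescaling.} Set $u=u^*$, $b=0$ and $y=\eps\eta$. The self-reinforcement and the star edges contribute $\eps\omega_i$ to $u^*(WZ)_i$, where $\omega_i\in\R^2$ is linear in $\eta$ and smooth in $(\vartheta,\eps)$. The cross edges contribute $\sigma_\ell q_\ell$ at $\mathsf r_{\ell a_\ell}$ and $\tau_{\ell a}p_\ell$ at $\mathsf t_{\ell a}$, where
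\[
\sigma_\ell=u^*\gamma\sum_an_{\ell a}\,\eta(\mathsf t_{\ell a}),\qquad \tau_{\ell a}=u^*\gamma\,n_{\ell a}\,\eta(\mathsf r_{\ell a_\ell}).
\]
Dropping indices, the nonlinear term in the equation for $y$ at $\mathsf r_{\ell a_\ell}$ is
\[
\cos\theta\,g(\eps\omega_1-\sigma\sin\theta)+\sin\theta\,g(\eps\omega_2+\sigma\cos\theta)=\eps^2\vartheta_\ell\,g(\sigma_\ell)+O(\eps^3).
\]
At $\mathsf t_{\ell a}$ it is
\[
-\sin\theta\,g(\eps\omega_1+\tau\cos\theta)+\cos\theta\,g(\eps\omega_2+\tau\sin\theta)=-\eps^2\vartheta_\ell\,g(\tau_{\ell a})+O(\eps^3).
\]
At every other vertex it is $O(\eps^3)$. All these expressions are smooth through $\eps=0$. Therefore
\begin{equation}
\dot\eta=J\eta+\eps\,G(\eta,\vartheta,\eps),\qquad J=u^*\gamma(A'-\lambda I), \label{eq:scaled}
\end{equation}
where $G$ is smooth through $\eps=0$, odd in $\eta$, and $O(\|\eta\|^3)$. At $\eps=0$, its only nonzero components are $\vartheta_\ell g(\sigma_\ell)$ at $\mathsf r_{\ell a_\ell}$ and $-\vartheta_\ell g(\tau_{\ell a})$ at $\mathsf t_{\ell a}$.

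\emph{Step 4: matching the jet.} Write the center manifold of \eqref{eq:scaled} as
\[
\eta(x)=\frac{1}{u^*\gamma\cos\phi}\sum_ax_av^a+\psi(x),\qquad \psi(x)\perp E .
\]
The flow on it is $\dot x=\eps F(x)$, where
\[
F_a(x)=\frac{u^*\gamma\cos\phi}{2\Lambda}\,\ip{v^a}{G(\eta(x),\vartheta,\eps)},
\]
and invariance reads
\[
J\psi=\eps\big(D\psi\,F-(I-\Pi)G(\eta(x),\vartheta,\eps)\big).
\]
Since $G=O(\|\eta\|^3)$, the terms of degree $j$ on the right involve only terms of $\psi$ of degree less than $j$. The operator $J$ is invertible on $E^\perp$, with an inverse that is smooth in $(\vartheta,\eps)$. By induction on the degree, $j^r\psi$ extends smoothly to $\eps=0$ and vanishes there. So $j^rF$ is also smooth in $(\vartheta,\eps)$.

At $\eps=0$ and $\psi=0$ we have $\sigma_\ell=n_\ell^Tx$ and $\tau_{\ell a}=n_{\ell a}x_{a_\ell}\tan\phi$. Comparison with \eqref{eq:basis} gives
\[
j^rF\big|_{\eps=0}=\frac{u^*\gamma\sin\phi\cos\phi}{2\Lambda}\sum_\ell\vartheta_\ell f_\ell .
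\]
As a function of $\vartheta$, this is a linear isomorphism onto $\mathcal J_{m,r}$. By the implicit function theorem, for all small $\eps$ there is a bounded $\vartheta(\eps)$ with $j^rF=f$. Fix such an $\eps$ with $1/\eps$ an integer and with all $|\theta_\ell|<\phi$. Then (a), (b) and (c) hold for the weighted network, and all its weights are integers.

\emph{Step 5: removing the weights.} We exhibit the weighted network as a quotient, in the sense of \cite{gst05}, of an unweighted one. Let $K$ be an integer larger than every weight. Replace each vertex $i$ by agents $(i,t)$, $t\in\mathbb Z/K\mathbb Z$, all with the constraint of $i$. For each edge of weight $w$, order its ends as $i,i'$, and join $(i,t)$ to $(i',t+j)$ for $0\le j<w$. Each copy of either end then has exactly $w$ neighbors among the copies of the other. So the states that are independent of $t$ form an invariant subspace, on which the dynamics are those of the weighted network.

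An edge of weight $2$ lifts to a single cycle, so each star lifts to a connected graph. The effective graph thus has exactly $m$ components with positive weights, and the lift of $v^a$ is a positive eigenvector on the $a$th component. By Perron--Frobenius, $\lambda$ is still the largest eigenvalue and has multiplicity $m$. Its eigenspace lies in the invariant subspace. By uniqueness of the Taylor coefficients in Lemma~\ref{lem:cm}, the jet of $R$ is unchanged.

Finally, for $a\ne a'$ the map $x_{a'}^3e_a$ lies in the span of the jets of $g(n_\ell^Tx)e_{a_\ell}$. Hence some $\ell$ has $a_\ell=a$ and $n_{\ell a'}>0$, and a cross edge joins stars $a$ and $a'$. The communication graph is therefore connected.
\end{proof}

\begin{remark}
The constraint vectors $e_1$ and $e_2$ are zero-sum. By Theorem~\ref{thm:jets}(a), the hypothesis of Theorem~\ref{thm:zerosum} cannot be relaxed by any angular tolerance that is independent of the graph.
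\end{remark}

\begin{corollary}[Pitchforks of Every Order]
Let $S=\tanh$ and let $r\ge3$ be odd. There is a two-option network with rank-one constraints and a simple largest eigenvalue whose first bifurcation, for $b=0$, produces two branches of equilibria of norm comparable to $\nu^{1/(r-1)}$ for small $\nu>0$. At $u=u^*$, a small input $b\in E$ produces an equilibrium of norm comparable to $\|b\|^{1/r}$.
\end{corollary}

\begin{proof}
Take $m=1$ and $f(x)=-x^r$. By \eqref{eq:red}, the small nonzero equilibria for $b=0$ solve $\mu\nu(1+O(x^2))=\eps x^{r-1}(1+O(x^2))$. For $\nu=0$, the reduced field is $-\eps x^r(1+o(1))+\beta(1+o(1))$, where $\beta$ is the coordinate of $b$. It changes sign at a point with $|x|$ comparable to $|\beta|^{1/r}$.
\end{proof}

For $r\ge5$, both responses exceed the bound that Theorem~\ref{thm:zerosum}(c) imposes on zero-sum networks.

\begin{corollary}[Prescribed Dynamics at Onset]
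\label{cor:chaos}
Let $Y$ be a polynomial vector field of degree at most three on $\R^n$ that points strictly inward on the boundary of a closed solid ellipsoid $B$. There is a two-option network with rank-one constraints such that, for $b=0$ and every sufficiently small $\nu>0$ past the first bifurcation, \eqref{eq:model} has a locally attracting, positively invariant $C^1$ copy of $B$ within distance $O(\sqrt\nu)$ of the origin. After a rescaling of time by a constant multiple of $\nu$, the vector field on this copy converges to $Y$ in $C^1(B)$ as $\nu\to0$.
\end{corollary}

\begin{proof}
Write $x=(x_0,\bar x)\in\R\times\R^n$. For a small $\varsigma>0$, apply Theorem~\ref{thm:jets} with $r=3$ to the homogeneous cubic polynomial map
\[
f(x)=\big(-x_0^3,\ -x_0^2\bar x+\varsigma\,x_0^3\,Y(\bar x/x_0)\big).
\]
With $x=\sqrt{\mu\nu/\eps}\,\xi$ and $\tau=\mu\nu t$, equation \eqref{eq:red} becomes $d\xi/d\tau=\xi+f(\xi)+O(\nu)$, where the error is measured in $C^1$ on compact sets. At $\nu=0$ the hyperplane $\xi_0=1$ is invariant and carries the field $\varsigma Y$. It attracts at rate $2$, while the tangential rates near $B$ are $O(\varsigma)$.

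Cut off the $\bar\xi$-equation and the error term outside a neighborhood of $B$, so that $\bar\xi$ may be taken in a torus. For small $\varsigma$, the set $\xi_0=1$ is then a compact, normally hyperbolic, attracting manifold. Under $C^1$-small perturbations it persists as a $C^1$-close attracting graph \cite{fenichel71}. The part of this graph over $B$ is positively invariant, because the field still points inward on $\partial B$.
\end{proof}

The Lorenz system at its classical parameters satisfies these hypotheses and has a robust strange attractor \cite{tucker02}. So there is a fixed network, with $m=4$, whose neutral state is locally stable for $u<u^*$ and which has a Lorenz attractor for every $u$ slightly above $u^*$.

\section{Examples}
\label{sec:examples}

We give two networks with two options that can be checked by hand. Both work for every admissible $S$, with $b=0$.

In the first, let $\alpha=\gamma=1$ and take a star with $64$ leaves. The center has $p=(-1,3)^T/\sqrt{10}$ and the leaves have $q=(2,1)^T/\sqrt5$, so every effective weight is $1/\sqrt{50}<\kappa_2$. The sums $\sum_jp_j^{4-i}q_j^i$ for $i=0,\dots,4$ are $41/50$, $\sqrt2/4$, $13/50$, $-\sqrt2/10$ and $17/25$. Formula \eqref{eq:star} gives
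\[
Q/64=3297.96-2767.2\sqrt2<0,
\]
so the pitchfork is subcritical. Now rotate $p$ and $q$ together into the open positive quadrant. The effective graph and its centralities do not change, but every term of \eqref{eq:star} becomes positive. The effective graph alone therefore does not determine the criticality.

In the second, two adjacent agents have the orthogonal constraint vectors $(\cos\frac\pi8,\sin\frac\pi8)^T$ and $(-\sin\frac\pi8,\cos\frac\pi8)^T$, and $\gamma=2\alpha$. Then $A'=0$, $m=2$ and $u^*=d/\alpha$. The cubic part of $R$ is
\[
-\frac{\chi\alpha^3}{4}\begin{pmatrix}3y_1^3-6y_1^2y_2+12y_1y_2^2+8y_2^3\\[2pt] 3y_2^3+6y_1y_2^2+12y_1^2y_2-8y_1^3\end{pmatrix}.
\]
In polar coordinates $(\varrho,\varphi)$, the dynamics read
\[
\dot\varrho=\alpha\nu\varrho-\varrho^3\big(h_1(\varphi)+O(\varrho^2+|\nu|)\big),\qquad \dot\varphi=\varrho^2\big(h_2(\varphi)+O(\varrho^2+|\nu|)\big),
\]
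where
\[
h_1=\tfrac{\chi\alpha^3}{16}(21-9\cos4\varphi-14\sin4\varphi),\qquad h_2=\tfrac{\chi\alpha^3}{16}(18+14\cos4\varphi-9\sin4\varphi).
\]
Both functions are positive, since $9^2+14^2<18^2$. Thus $\dot\varphi>0$ in a punctured neighborhood of the origin for all small $|\nu|$, and no branch of equilibria bifurcates. For $\nu>0$, the variable $s=\varrho^2/\nu$ satisfies
\[
\frac{ds}{d\varphi}=\frac{2(\alpha-h_1(\varphi)s)}{h_2(\varphi)}+O(\nu).
\]
The limiting linear equation has a unique periodic solution, which is positive and exponentially stable, so it persists for small $\nu$. The two agents therefore have a stable limit cycle with amplitude of order $\sqrt\nu$ and period of order $1/\nu$. This happens although their effective edge has zero weight and their Jacobian at neutrality is a multiple of the identity.

\section{Conclusion}
\label{sec:conclusion}

We extended the bifurcation analysis of projection-constrained NOD to all ranks and multiplicities. Zero-sum constraints form a maximal class for which the first bifurcation is supercritical on every graph, and for them the local picture near the threshold is global. For positively aligned rank-one constraints, the alignment $\kappa_{\No}$ guarantees supercriticality and no smaller positive alignment does. Without such conditions, two options and rank-one constraints realize every finite odd jet with zero linear part when $S=\tanh$, up to time scale.

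Several questions remain. The networks in Theorems~\ref{thm:maximal} and~\ref{thm:jets} are large, and we have not estimated the smallest possible size. Theorem~\ref{thm:align} does not cover effective graphs whose signs cannot be made positive by reorienting the constraint vectors. For zero-sum constraints with $m\ge2$, we bound the size of the attractor near the threshold but do not classify the dynamics on it.

\end{document}
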